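# Informed Posterior Sampling for Apprenticeship Learning: The Optimal Rate $\sqrt d/N$ in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study apprenticeship learning from $N$ demonstrations in an MDP with known dynamics and an unknown reward that is linear in $d$ features. The expert may be stochastic, history dependent and far from optimal. In this generality, the best known guarantees decay as $N^{-1/2}$. We show that, with trajectory features and reward weights in the unit ball, the minimax expected suboptimality is $\Theta(\sqrt{\min\{d,N\}}/N)$. The bound has no logarithmic factor and does not depend on the horizon or on the numbers of states and actions. The rate $\sqrt d/N$ is attained by an informed posterior sampling algorithm, which draws one reward vector and plans for it. Its analysis bounds the noise in a demonstration by the mismatch between the expert and a posterior sample. We then implement the algorithm in polynomial time. As a consequence, tabular imitation learning with terminal rewards and $S$ states can be solved efficiently at the optimal rate $S/N$.

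## 1 Introduction

Apprenticeship learning was proposed for tasks in which good behavior is easier to show than to score. Abbeel and Ng (2004) modelled the reward as an unknown linear function of known features. A policy with the same expected features as the expert then has the same value. They estimated the expert's expected features by an empirical average and matched that average, which gives an error of order $N^{-1/2}$.

This is the right rate for estimating the features. However, the value of a policy is linear in its expected features, so the expected suboptimality of a learner depends only on its *bias*. In a deterministic MDP, replaying one demonstration has no bias at all. With random transitions, the empirical average need not be achievable by any policy, and moving it into the achievable set creates bias. The question is how small the bias can be when the estimate has to be a policy.

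Rates faster than $N^{-1/2}$ are known under extra structure, such as a small state space, a small policy class, or an optimal demonstrator in a one-step problem. To our knowledge, it was open whether a low-dimensional reward suffices on its own. Even in tabular MDPs with terminal rewards, the efficient horizon-free learner of Rajaraman et al. (2021) covers only three states.

We answer the question by building on the informed posterior sampling method of Tang et al. (2023). They form a posterior from a Boltzmann model of the demonstrator. In their regret analysis, each fluctuation term carries the event that the sampled policy differs from the optimal one. If this mismatch has probability $\varepsilon$, the noise over $T$ steps enters as $\sqrt{\varepsilon T}$. Their problem has known rewards, unknown dynamics and a correct prior. Ours has unknown rewards, known dynamics and no prior, but both devices carry over. We measure mismatch by the expert's suboptimality under a sampled reward, and prove that it bounds the variance of a corrected demonstration. The same mismatch is also the progress made by a posterior update, so the progress pays for the noise.

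**Related Work.** Syed and Schapire (2007) obtained logarithmic dependence on the number of features for weights in the simplex, still at rate $N^{-1/2}$. Moulin et al. (2025) show that this rate is necessary when demonstrations reveal only features. We use the states and actions as well.

The closest fast rate under a reward assumption is due to Joshi et al. (2025). For a finite reward class $\mathcal R$ and a demonstrator with suboptimality $\Delta$, they obtain $\sqrt{\Delta\log|\mathcal R|/N}+\log|\mathcal R|/N$ with high probability. Their result is for contextual bandits or deterministic transitions, and their method keeps a weight for every reward. Online inverse linear optimization (Gollapudi et al., 2021; Sakaue et al., 2025) also treats one-step decisions by an optimal or nearly optimal agent. Other fast rates require a policy class (Foster et al., 2024) or concern regularized formulations (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026).

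For tabular MDPs with known dynamics and horizon $H$, Rajaraman et al. (2020) obtained $O(SH^{3/2}/N)$ for deterministic experts. Rajaraman et al. (2021) constructed a policy that is nearly unbiased for the probability of any single state, and derived their three-state result from it. We adopt their goal of near-unbiasedness.

Several of our tools are also borrowed. Posteriors over rewards go back to Ramachandran and Amir (2007). Subtracting value-function martingales is the device behind doubly robust evaluation (Jiang and Li, 2016). Linearly growing weights are a known way to remove a logarithm (Lacoste-Julien et al., 2012). The dyadic argument in Appendix C is modelled on stochastic sewing (Lê, 2020).

**Main contributions.** (i) We introduce an informed posterior sampling algorithm for apprenticeship learning whose posteriors are log-concave. (ii) We bound the noise in a demonstration by the posterior mismatch, with no dependence on the horizon. (iii) We determine the minimax expected suboptimality up to absolute constants. (iv) We attain it in polynomial time. (v) We deduce the optimal rates $dH/N$ for bounded linear rewards and $S/N$ for tabular terminal rewards.

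## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Sigma^2=x^\top\Sigma x$. The symbols $O$ and $\Theta$ hide only absolute constants. Let $p_0$ be the standard Gaussian density on $\mathbb R^d$. A density $p$ is *regular* if $p\propto p_0e^{-f}$ for a convex $f:\mathbb R^d\to\mathbb R$. If $p$ is regular with covariance $\Sigma$ and $u$ is a Lipschitz function, define
$$
\mathsf s_p(u):=\Sigma^{-1}\operatorname{Cov}_{w\sim p}(w,u(w)),\qquad |u|_p:=\|\mathsf s_p(u)\|_\Sigma .
$$
Thus $\mathsf s_p(u)$ is the slope of the least-squares affine fit to $u$, and $|u|_p$ is the standard deviation of that fit. The map $\mathsf s_p$ is linear, and $\mathsf s_p(\langle\cdot,x\rangle)=x$.

**Problem formulation.** The MDP has $S$ states, $A$ actions, horizon $H$ and known transition kernels $P_h$. We write the initial distribution as $P_0(\cdot|s_0,a_0)$ for a dummy pair $(s_0,a_0)$. Known maps $\phi_h$ assign to a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ the feature vector
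$$
\Phi(\tau):=\sum_{h=1}^H\phi_h(s_h,a_h)\in\mathbb R^d .
$$
We consider only trajectories and transitions that have positive probability under some policy.

**Assumption 2.1.** $\|\Phi(\tau)\|\le1$ for every trajectory $\tau$.

Policies may be randomized and history dependent. Let $\mu(\pi):=\mathbb E^\pi[\Phi]$. The set $\mathcal K$ of all such vectors is a convex polytope in the unit ball. Under the reward $\langle w,\phi_h\rangle$, a policy has value $\langle w,\mu(\pi)\rangle$, and the optimal value is
$$
J(w):=\max_{x\in\mathcal K}\langle w,x\rangle .
$$
The function $J$ is convex, positively homogeneous and 1-Lipschitz. Dynamic programming computes $J(w)$, the optimal value functions $V_h(s;w)$ and $Q_h(s,a;w)$, and an optimal deterministic policy $\texttt{Plan}(w)$.

The learner receives independent trajectories $\tau_1,\dots,\tau_N$ of an arbitrary expert policy $\pi^\star$, without rewards, and returns a policy $\hat\pi$. Write $\mu^\star=\mu(\pi^\star)$. For an unknown $w^\star$ with $\|w^\star\|\le1$, the *expected suboptimality* is
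$$
\mathbb E\langle w^\star,\mu^\star-\mu(\hat\pi)\rangle\ \le\ \|\mathbb E\mu(\hat\pi)-\mu^\star\| .
$$
The expectation is over the demonstrations and the learner's randomness.

Define the action gaps and the transition noise by
$$
\begin{aligned}
g_h(s,a;w)&:=V_h(s;w)-Q_h(s,a;w)\ \ge0,\\
\Delta_h(s,a,s';w)&:=V_h(s';w)-\sum_{s''}P_{h-1}(s''|s,a)V_h(s'';w).
\end{aligned}
$$
Along a trajectory we abbreviate $g_h=g_h(s_h,a_h;\cdot)$ and $\Delta_h=\Delta_h(s_{h-1},a_{h-1},s_h;\cdot)$. Both are functions of $w$. Telescoping the Bellman equations gives
$$
G(w):=\sum_{h=1}^Hg_h(w)=J(w)-\langle w,\Phi\rangle+\sum_{h=1}^H\Delta_h(w). \tag{1}
$$
The $\Delta_h$ are martingale differences under every policy. Hence the expert's suboptimality under $w$ is
$$
\Gamma(w):=J(w)-\langle w,\mu^\star\rangle=\mathbb E^{\pi^\star}[G(w)] .
$$

## 3 The informed posterior sampling algorithm for apprenticeship learning

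A Boltzmann expert with deliberateness $\beta$ chooses actions with probability proportional to $\exp(\beta Q_h(s,a;w))$. If each normalizing sum is replaced by its largest term, the likelihood of a trajectory becomes $\exp(-\beta G(w))$. We use this likelihood to design the algorithm. We do not assume that it describes the expert.

The function $G$ need not be convex. By (1), the only obstruction is the transition noise. We therefore replace each $\Delta_h$ by its least-squares affine fit under the current posterior. The fitted slopes are still martingale differences, so subtracting them from $\Phi$ adds no bias. We stop subtracting once their sum becomes large, and we gradually discount old evidence.

**Algorithm 1: informed posterior sampling for apprenticeship learning (iPSAL)**

1. Set $\beta=10^{-6}$ and $L_0\equiv0$.
2. For $n=1,\dots,N$:
   - Let $p_n\propto p_0\exp(-(1-1/n)L_{n-1})$.
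   - Let $\hat\Sigma$ be the covariance of $p_n$. For every transition, set $c_h(s,a,s')=\mathsf s_{p_n}(\Delta_h(s,a,s';\cdot))$.
   - Along $\tau_n$, set $m_h=\sum_{i\le h}c_i(s_{i-1},a_{i-1},s_i)$. Let $\kappa$ be the first $h$ with $\|m_h\|_{\hat\Sigma}>8$, or $H$ if there is none.
   - Set $\hat\mu_n=\Phi(\tau_n)-m_\kappa$ and $\ell_n(w)=J(w)-\langle w,\hat\mu_n\rangle$.
   - Set $L_n=(1-1/n)L_{n-1}+\beta\ell_n$.
3. Sample $\tilde w$ from the density proportional to $p_0e^{-L_N}$, and return $\hat\pi=\texttt{Plan}(\tilde w)$.

Unrolling the recursion gives
$$
L_n(w)=\frac{\beta(n+1)}2\big(J(w)-\langle w,\bar\mu_n\rangle\big),\qquad \bar\mu_n:=\frac{2}{n(n+1)}\sum_{i=1}^ni\,\hat\mu_i . \tag{2}
$$
Every posterior in the algorithm is therefore a regular density of the form
$$
p_{t,x}(w)\propto p_0(w)\exp\big(-t(J(w)-\langle w,x\rangle)\big),\qquad 0\le t\le N. \tag{3}
$$

### 3.1 Minimax bound

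**Theorem 3.1.** *Let $C_0=10^7$. Under Assumption 2.1, for every expert and every $N\ge1$, iPSAL satisfies*
$$
\|\mathbb E\mu(\hat\pi)-\mu^\star\|\le C_0\frac{\sqrt d}{N}.
$$

We have not optimized the constant. The dependence on $d$ and $N$ is optimal for $N\ge d$, even if the expert is known to be optimal.

**Theorem 3.2.** *For all $d,N\ge1$, there is an MDP satisfying Assumption 2.1 on which every learner has expected suboptimality at least $\sqrt{\min\{d,N\}}/(4N)$, for some unit vector $w^\star$ and some deterministic expert that is optimal for $w^\star$.*

When $N<d$, one can instead project the empirical mean of $\Phi$ onto $\mathcal K$. This is a convex quadratic program in the occupancy measure. Projection does not increase the distance to $\mu^\star$, so the expected error is at most $N^{-1/2}$. The minimax expected suboptimality is therefore
$$
\Theta\left(\frac{\sqrt{\min\{d,N\}}}{N}\right).
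$$
Two other common normalizations follow by choosing the features appropriately.

**Corollary 3.3.** *Replace the norm conditions on $\Phi$ and $w^\star$ by $|\langle w^\star,\phi_h(s,a)\rangle|\le1$ for all $h,s,a$. Then the minimax expected suboptimality is $\Theta(H\min\{1,d/N\})$.*

**Corollary 3.4.** *Let $S,A\ge2$, and let the only reward be an unknown terminal reward $r(s_H,a_H)\in[0,1]$. Then the minimax expected suboptimality is $\Theta(\min\{1,S/N\})$, for every horizon.*

**Remark 3.5.** Abbeel and Ng (2004) use features in $[0,1]^d$ and a discount factor $\gamma$. Then $\|\Phi\|\le\sqrt d/(1-\gamma)$ at every truncation horizon. Theorem 3.1 gives expected suboptimality $\epsilon$ from $O(d/((1-\gamma)\epsilon))$ demonstrations. Their sample bound, which holds with high probability, is quadratic in $1/((1-\gamma)\epsilon)$.

**Remark 3.6.** If the expert is optimal, the suboptimality is nonnegative. By Markov's inequality it is then at most $C_0\sqrt d/(\delta N)$ with probability $1-\delta$. For general experts the expectation is essential. With one state and two actions with features $\pm1$, a high-probability guarantee for both $w^\star=1$ and $w^\star=-1$ would estimate the bias of a coin, which takes error of order $N^{-1/2}$.

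### 3.2 Bounding the noise by the mismatch

Define the *mismatch* of a regular density $p$ by
$$
\varepsilon(p):=\mathbb E_{w\sim p}[\Gamma(w)] .
$$
This is the expected number of expert actions that are suboptimal for a sampled reward, with each action weighted by its gap. It takes the place of the mismatch probability of Tang et al. (2023).

**Lemma 3.7.** *For every regular $p$, we have $\mathbb E^{\pi^\star}|G|_p^2\le3300\,\varepsilon(p)$.*

A demonstration therefore adds little noise unless it also disagrees with the posterior. The next lemma shows that, for small $\beta$, the disagreement outweighs the noise. Write $\mathbb E_n$ for expectation given rounds $1,\dots,n-1$.

**Lemma 3.8.** *In every round, $\mathbb E_n\hat\mu_n=\mu^\star$ and*
$$
\mathbb E_n\log\mathbb E_{w\sim p_n}e^{-\beta\ell_n(w)}\le-\frac\beta2\,\varepsilon(p_n)+\frac1N .
$$

Appendix B deduces that the exactly unbiased vector $\bar\mu_N$ lies within expected distance $O(\sqrt d/N)$ of $\mathcal K$.

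## 4 A polynomial-time algorithm

### 4.1 Regression on posterior samples

Algorithm 1 uses exact posterior moments. These can be replaced by a regression on approximate samples. Errors in the regression affect the variance of $\hat\mu_n$ but never its mean.

**Definition 4.1.** Let $\Sigma$ be the covariance of $p_n$. Consider a positive definite matrix $\hat\Sigma$ and a table $c$, computed from earlier rounds and fresh internal randomness. The pair is *admissible* if the following hold.

(a) Always, $\sum_{s'}P_{h-1}(s'|s,a)c_h(s,a,s')=0$ for all $h,s,a$, and every entry of $c$ has norm at most $6N$.

(b) With conditional probability at least $1-(HN)^{-3}$, we have $\Sigma\preceq\hat\Sigma\preceq4\Sigma$, and every entry satisfies $\|c_h-\mathsf s_{p_n}(\Delta_h)\|_\Sigma\le1/(HN)$.

We prove Lemma 3.8 and Theorem 3.1 for all admissible pairs, which include the exact one.

**Theorem 4.2.** *There is an implementation of iPSAL that satisfies the bound of Theorem 3.1 and uses $\operatorname{poly}(S,A,H,d,N)$ real arithmetic operations. The upper bounds in Corollaries 3.3 and 3.4 are also attained in polynomial time.*

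### 4.2 Posterior sampling performs feature matching

The last step of iPSAL samples a reward, as in Bayesian inverse reinforcement learning. The next lemma shows that this step also matches features on average.

**Lemma 4.3.** *Let $w\sim p_{t,x}$ have mean $\bar w$ and covariance $\Sigma$. Then*

1. $\mathbb E\,\mu(\texttt{Plan}(w))=x-\bar w/t$ *if* $t>0$;
2. $\|\bar w\|\le\sqrt d+t\operatorname{dist}(x,\mathcal K)$;
3. $\Sigma\succeq(1+t)^{-2}I$.

*Proof.* The density is proportional to $e^{-F}$, where $F(w)=\|w\|^2/2+t(J(w)-\langle w,x\rangle)$. Integration by parts gives $\mathbb E\nabla F=0$ and $\mathbb E[w\nabla F^\top]=I$. Almost everywhere, $\nabla J(w)=\mu(\texttt{Plan}(w))$. The first identity is therefore statement 1.

Let $D=\operatorname{dist}(x,\mathcal K)$ and $R^2=\mathbb E\|w\|^2$. Since $J(w)-\langle w,x\rangle\ge-D\|w\|$, the trace of the second identity gives
$$
d=R^2+t\,\mathbb E[J(w)-\langle w,x\rangle]\ge R^2-tDR .
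$$
Hence $\|\bar w\|\le R\le\sqrt d+tD$.

For a unit vector $v$, let $\sigma^2=v^\top\Sigma v$. This is at most 1 by (4) in Appendix A. Since $\|\nabla J\|\le1$,
$$
1=\operatorname{Cov}(\langle v,w\rangle,\langle v,\nabla F\rangle)\le\sigma^2+t\sigma\le(1+t)\sigma.\qquad\blacksquare
$$

## 5 Conclusions

We have determined the minimax expected suboptimality of apprenticeship learning with known dynamics, and attained it in polynomial time. A low-dimensional reward is enough for a rate of order $1/N$, whatever the expert does and however large the MDP is. The posterior has two roles. It selects the linear correction that removes transition noise, and a sample from it turns the corrected average into a policy.

**Limitations and future work.** The constants are large, and the running time relies on general log-concave sampling, so we make no claim about practical performance. For optimal experts, we have not obtained logarithmic dependence on the failure probability. Our rates are worst case over feature maps, and particular families may admit better bounds. Finding the sharp rate for weights in the simplex is a natural next step.

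## Appendix A. Properties of regular densities

Let $p$ be regular, with mean $\bar w$ and covariance $\Sigma$. We use two published facts.

**(F1)** For Lipschitz $u$, $\operatorname{Var}_p(u)\le\mathbb E_p\|\nabla u\|^2$ (Brascamp and Lieb, 1976).

**(F2)** An affine function $Z$ of $w\sim p$ with mean 0 and variance 1 is log-concave and satisfies $\mathbb P(|Z|>x)\le e^{1-x}$ (Lovász and Vempala, 2007, Section 5). In particular, $\mathbb E|Z|^k\le e\,k!$.

Fact (F1) gives
$$
\Sigma\preceq I,\qquad |u|_p^2\le\operatorname{Var}_p(u)\le\operatorname{Lip}(u)^2 . \tag{4}
$$
We also have
$$
\log\mathbb E_pe^{\langle w-\bar w,v\rangle}\le
\begin{cases}\|v\|^2/2&\text{for all }v,\\ 6\|v\|_\Sigma^2&\text{if }\|v\|_\Sigma\le1/2.\end{cases} \tag{5}
$$
For the first bound, the Hessian of the left side is the covariance of a linear tilt of $p$. Such a tilt is regular, so the Hessian is at most $I$. For the second, (F2) gives $\mathbb Ee^{xZ}\le1+e\sum_{k\ge2}|x|^k\le1+6x^2$ when $|x|\le1/2$.

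**Lemma A.1.** *Let $u\ge0$ be $L$-Lipschitz, and let $\bar u=\mathbb E_pu$. Then*
$$
\operatorname{Var}_p(u)\le4L\bar u,\qquad |u|_p^2\le19\sqrt L\,\bar u^{3/2}.
$$

*Proof.* Write $u=\min\{u,L\}+(u-L)_+$. The first term has second moment at most $L\bar u$. By (F1) and Markov's inequality, the second has variance at most $L^2\,\mathbb P_p(u>L)\le L\bar u$. Adding standard deviations proves the first bound.

If $\bar u>L$, the second bound follows from (4). Otherwise $\mathbb E_pu^2\le5L\bar u$. We have $|u|_p=\mathbb E_p[uZ]$ for some $Z$ as in (F2). Hölder's inequality, applied to $u^{1/2}\cdot u^{1/2}\cdot|Z|$ with exponents $2,4,4$, gives
$$
|u|_p^2\le\bar u\,(\mathbb E_pu^2)^{1/2}(\mathbb EZ^4)^{1/2}\le\bar u\sqrt{5L\bar u\cdot24e}\le19\sqrt L\,\bar u^{3/2}.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 3.1

Define $\mathcal Z(f):=\log\mathbb E_{p_0}e^{-f}$. This functional is convex in $f$ by Hölder's inequality. Let $t=\beta(N+1)/2$ and $D=\operatorname{dist}(\bar\mu_N,\mathcal K)$. Lemma 3.8 and (2) give $\mathbb E\bar\mu_N=\mu^\star$. We bound $\mathbb E\mathcal Z(L_N)$ from both sides.

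**Upper bound.** By the definition of $p_n$,
$$
\mathcal Z(L_n)=\mathcal Z\big((1-\tfrac1n)L_{n-1}\big)+\log\mathbb E_{p_n}e^{-\beta\ell_n}.
$$
Jensen's inequality gives $-\frac\beta2\varepsilon(p_n)\le\log\mathbb E_{p_n}e^{-\beta\Gamma/2}$. Using Lemma 3.8 and then convexity,
$$
\begin{aligned}
\mathbb E_n\mathcal Z(L_n)
&\le\mathcal Z\big((1-\tfrac1n)L_{n-1}+\tfrac\beta2\Gamma\big)+\tfrac1N\\
&\le(1-\tfrac1n)\mathcal Z(L_{n-1})+\tfrac1n\mathcal Z\big(\tfrac{\beta n}2\Gamma\big)+\tfrac1N .
\end{aligned}
$$
Multiplying by $n$, taking expectations and summing, we obtain
$$
\mathbb E\mathcal Z(L_N)\le\frac1N\sum_{n=1}^N\mathcal Z\big(\tfrac{\beta n}2\Gamma\big)+1 .
$$

The function $\Gamma$ is positively homogeneous. For $a\ge0$ and $\lambda\ge1$, the substitution $v=\lambda w$ gives
$$
\mathbb E_{p_0}e^{-\lambda a\Gamma}=\lambda^{-d}\int e^{-a\Gamma(v)}p_0(v/\lambda)\,dv\ge\lambda^{-d}\,\mathbb E_{p_0}e^{-a\Gamma}.
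$$
Hence $\mathcal Z(\frac{\beta n}2\Gamma)\le\mathcal Z(t\Gamma)+d\log\frac{N+1}n$. Since $(N+1)^N/N!=\prod_{k=1}^N(1+1/k)^k\le e^N$,
$$
\mathbb E\mathcal Z(L_N)\le\mathcal Z(t\Gamma)+d+1 . \tag{6}
$$

**Lower bound.** Let $q=p_{t,\mu^\star}$, so that $q\propto p_0e^{-t\Gamma}$. Its mean $b$ is deterministic. Since $\mu^\star\in\mathcal K$, Lemma 4.3 gives $\|b\|\le\sqrt d$.

By (2), $L_N$ is subadditive and $L_N(w)=t\Gamma(w)-t\langle w,\bar\mu_N-\mu^\star\rangle$. For any $v\in\mathbb R^d$,
$$
\begin{aligned}
e^{\mathcal Z(L_N)}&=\int e^{-L_N(w+v)}p_0(w+v)\,dw\\
&\ge e^{-L_N(v)-\|v\|^2/2}\int e^{-L_N(w)-\langle w,v\rangle}p_0(w)\,dw\\
&=e^{-L_N(v)-\|v\|^2/2+\mathcal Z(t\Gamma)}\;\mathbb E_q\,e^{\langle w,\;t(\bar\mu_N-\mu^\star)-v\rangle}.
\end{aligned}
$$
Jensen's inequality and $\langle b,v\rangle\le(d+\|v\|^2)/2$ yield
$$
\mathcal Z(L_N)\ge\mathcal Z(t\Gamma)-L_N(v)-\|v\|^2-\frac d2+t\langle b,\bar\mu_N-\mu^\star\rangle .
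$$
Let $x$ be the projection of $\bar\mu_N$ onto $\mathcal K$, and take $v=\frac t2(\bar\mu_N-x)$. Then $J(v)=\langle v,x\rangle$, so $-L_N(v)-\|v\|^2=t^2D^2/4$. The last term above has mean zero. Therefore
$$
\mathbb E\mathcal Z(L_N)\ge\mathcal Z(t\Gamma)+\frac{t^2}4\,\mathbb ED^2-\frac d2 . \tag{7}
$$

Combining (6) and (7) gives $\mathbb ED^2\le10d/t^2$. The final sample is drawn from $p_{t,\bar\mu_N}$. Statements 1 and 2 of Lemma 4.3, together with $\mathbb E\bar\mu_N=\mu^\star$, now give
$$
\|\mathbb E\mu(\hat\pi)-\mu^\star\|\le\mathbb ED+\frac{\sqrt d}t\le\frac{(\sqrt{10}+1)\sqrt d}{t}\le\frac{9\sqrt d}{\beta N}. \tag{8}
$$
This proves the theorem. $\blacksquare$

## Appendix C. Proof of Lemma 3.7

Write $\varepsilon=\varepsilon(p)$, let $\mathbb E$ refer to one expert trajectory, and let $\mathcal F_h=\sigma(s_1,a_1,\dots,s_h,a_h)$. Define $Y_0=J$ and
$$
X_h(w)=\sum_{i<h}\langle w,\phi_i(s_i,a_i)\rangle+V_h(s_h;w),\qquad
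Y_h(w)=\sum_{i<h}\langle w,\phi_i(s_i,a_i)\rangle+Q_h(s_h,a_h;w).
$$
Each is the maximum, over continuation policies, of the inner product of $w$ with a conditional mean of $\Phi$. By Assumption 2.1, each is 1-Lipschitz. Moreover,
$$
\Delta_h=X_h-Y_{h-1},\qquad g_h=X_h-Y_h, \tag{9}
$$
so $\Delta_h$ and $g_h$ are 2-Lipschitz. For stopping times $\sigma\le\sigma'\le H$, optional stopping gives
$$
\mathbb E\Big[\sum_{\sigma<h\le\sigma'}g_h\,\Big|\,\mathcal F_\sigma\Big]=Y_\sigma-\mathbb E[Y_{\sigma'}\mid\mathcal F_\sigma], \tag{10}
$$
which is also 2-Lipschitz.

**Measuring time by mismatch.** Let $\bar g_h=\mathbb E_pg_h$ and $\theta_h=\sum_{i\le h}\bar g_i$. Then $\mathbb E\theta_H=\varepsilon$. For an interval $I=(x,y]$ with $x\ge0$, define
$$
G_I:=\sum_{h=1}^H\alpha_hg_h,\qquad \alpha_h:=\frac{\operatorname{length}(I\cap(\theta_{h-1},\theta_h])}{\bar g_h}\in[0,1].
$$
If $\bar g_h=0$, then $g_h\equiv0$ and we set $\alpha_h=0$. The function $G_I$ is nonnegative and additive in $I$, and $\mathbb E_pG_I=\operatorname{length}(I\cap(0,\theta_H])$.

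Let $\sigma(x)$ be the first $h$ with $\theta_h>x$, or $H$ if there is none. This is a stopping time, and $G_{I'}$ is $\mathcal F_{\sigma(x)}$-measurable whenever $I'\subseteq(0,x]$. For $I=(x,y]$, set
$$
u_I:=\mathbb E[G_I\mid\mathcal F_{\sigma(x)}].
$$

**Claim.** *The function $u_I$ is nonnegative and 6-Lipschitz. It vanishes identically on the event $\{\theta_H\le x\}$.*

For $j\in\mathbb Z$ and $i\ge0$, let $I_{j,i}=(i2^j,(i+1)2^j]$. Define nonnegative numbers $a_j,b_j$ by
$$
a_j^2:=\sum_{i\ge0}\mathbb E|G_{I_{j,i}}|_p^2,\qquad b_j^2:=\sum_{i\ge1}\mathbb E|u_{I_{j,i}}|_p^2 .
$$
The seminorm $|\cdot|_p$ comes from the bilinear form $(f,f')_p=\mathsf s_p(f)^\top\Sigma\,\mathsf s_p(f')$. An interval at level $j+1$ has a left half $I'$ and a right half $I''$. Conditioning at their common endpoint gives
$$
\mathbb E(G_{I'},G_{I''})_p=\mathbb E(G_{I'},u_{I''})_p .
$$
Expanding the squares and applying the Cauchy–Schwarz inequality, we get $a_{j+1}^2\le a_j^2+2a_jb_j$. Hence $a_{j+1}\le a_j+b_j$.

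There are finitely many trajectories, so $a_j^2=\mathbb E|G|_p^2$ for large $j$. For the same reason, there is a finite $M$ such that $|g_h|_p\le M\bar g_h$ always. Then $|G_I|_p\le M\,\mathbb E_pG_I$, and so $a_j^2\le M^22^j\varepsilon\to0$ as $j\to-\infty$. Therefore
$$
\big(\mathbb E|G|_p^2\big)^{1/2}\le\sum_{j\in\mathbb Z}b_j . \tag{11}
$$

We bound $b_j$ in two ways. At level $j$, we have $\mathbb E_pu_I\le2^j$ and $\sum_I\mathbb E\,\mathbb E_pu_I\le\varepsilon$. The Claim and Lemma A.1 give
$$
b_j^2\le19\sqrt6\;2^{j/2}\varepsilon\le47\cdot2^{j/2}\varepsilon .
$$
The Claim and (4) also give
$$
b_j^2\le36\sum_{i\ge1}\mathbb P(\theta_H>i2^j)\le36\cdot2^{-j}\varepsilon .
$$
Use the first bound for $j<0$ and the second for $j\ge0$. The sum in (11) is then at most
$$
\left(\frac{\sqrt{47}}{2^{1/4}-1}+\frac6{1-2^{-1/2}}\right)\sqrt\varepsilon\le57\sqrt\varepsilon .
$$
Since $57^2<3300$, the lemma follows.

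*Proof of Claim.* Nonnegativity is immediate. The event $\{\theta_H\le x\}=\{\theta_{\sigma(x)}\le x\}$ belongs to $\mathcal F_{\sigma(x)}$, and $G_I\equiv0$ on it.

Put $\sigma=\sigma(x)$ and $\sigma'=\sigma(y)$. Steps before $\sigma$ or after $\sigma'$ contribute nothing to $G_I$, and steps strictly between them contribute in full. Thus
$$
G_I=\alpha_\sigma g_\sigma+\sum_{\sigma<h\le\sigma'}g_h-\mathbf 1_{\{\sigma'>\sigma\}}(1-\alpha_{\sigma'})g_{\sigma'} .
$$
By (9) and (10), each of the three terms has a 2-Lipschitz conditional expectation given $\mathcal F_\sigma$. $\blacksquare$

## Appendix D. Proof of Lemma 3.8

Write $p=p_n$, with mean $\bar w$, covariance $\Sigma$ and mismatch $\varepsilon$. By (4), (9) and Lemma 4.3,
$$
\|\mathsf s_p(\Delta_h)\|_\Sigma\le2,\qquad\Sigma\succeq(2N)^{-2}I . \tag{12}
$$
These bounds and the linearity of $\mathsf s_p$ show that the exact pair in Algorithm 1 is admissible.

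Now take any admissible pair, and condition on it and on the earlier rounds. Let $\zeta=\hat\mu_n-\mu^\star$. By Definition 4.1(a), $m_h$ is a martingale for the filtration $\mathcal F_h$ of $\tau_n$. Since $\kappa\le H$ is a stopping time, $\mathbb E\zeta=0$. This proves the first statement.

We have $\ell_n(w)=\Gamma(w)-\langle w,\zeta\rangle$. The Cauchy–Schwarz inequality gives
$$
\log\mathbb E_pe^{-\beta\ell_n}\le\beta\langle\bar w,\zeta\rangle+\underbrace{\tfrac12\log\mathbb E_pe^{-2\beta\Gamma}}_{R_1}+\underbrace{\tfrac12\log\mathbb E_pe^{2\beta\langle w-\bar w,\zeta\rangle}}_{R_2}. \tag{13}
$$
The first term has mean zero. We bound the other two separately.

**The term $R_1$.** For $x\ge0$, let $f(x)$ be the mean of $\Gamma$ under the density proportional to $pe^{-x\Gamma}$. This density is regular because $\Gamma$ is convex. The derivative $f'(x)$ is minus the corresponding variance. Since $\Gamma$ is nonnegative and 2-Lipschitz, Lemma A.1 gives $f'(x)\ge-8f(x)$. Hence $f(x)\ge e^{-8x}\varepsilon$, and
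$$
R_1=-\frac12\int_0^{2\beta}f(x)\,dx\le-\beta e^{-16\beta}\varepsilon . \tag{14}
$$

**The term $R_2$.** Suppose first that the inequalities in Definition 4.1(b) hold. Then $\|c_h\|_\Sigma\le3$ and $\|m_{\kappa-1}\|_\Sigma\le8$, so $\|\zeta\|_\Sigma\le13$. By (5),
$$
R_2\le12\beta^2\|\zeta\|_\Sigma^2 .
$$
Consider the martingale $z_h=\mathbb E[\Phi\mid\mathcal F_h]-\mu^\star-m_h$. If the threshold is never crossed, then $\zeta=z_\kappa$. If it is crossed, then $\|m_\kappa\|_\Sigma>4$, so $\|z_\kappa\|_\Sigma\ge2$, while $\|\zeta-z_\kappa\|_\Sigma\le2$. In both cases $\|\zeta\|_\Sigma\le2\|z_\kappa\|_\Sigma$. It follows that
$$
\mathbb E\|\zeta\|_\Sigma^2\le4\,\mathbb E\|z_H\|_\Sigma^2 .
$$
Applying $\mathsf s_p$ to (1) gives
$$
\Phi-\mu^\star-\sum_h\mathsf s_p(\Delta_h)=\mathsf s_p(\Gamma)-\mathsf s_p(G)=\mathbb E\,\mathsf s_p(G)-\mathsf s_p(G).
$$
This vector is within $1/N$ of $z_H$ in the $\Sigma$-norm. By Lemma 3.7,
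$$
\mathbb ER_2\le96\beta^2\big(3300\,\varepsilon+N^{-2}\big).
$$

If the inequalities in Definition 4.1(b) fail, we still have $\|\zeta\|\le2+6HN\le8HN$. The first bound in (5) then gives $R_2\le64\beta^2H^2N^2$. This case has probability at most $(HN)^{-3}$.

Averaging over the pair and combining with (13) and (14),
$$
\mathbb E_n\log\mathbb E_pe^{-\beta\ell_n}\le-\beta\big(e^{-16\beta}-316800\beta\big)\varepsilon+\frac{160\beta^2}N .
$$
For $\beta=10^{-6}$, the right side is at most $-\beta\varepsilon/2+1/N$. $\blacksquare$

## Appendix E. Proof of Theorem 4.2

We use the following special case of polynomial-time log-concave sampling (Lovász and Vempala, 2006).

**(F3)** Let $f$ be convex and $t$-Lipschitz on $\mathbb R^d$, given by an evaluation oracle. One can sample within total variation $\delta$ of the density proportional to $p_0e^{-f}$, using $\operatorname{poly}(d,t,\log(1/\delta))$ evaluations and arithmetic operations.

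The density (3) is proportional to $\exp(-\|w-tx\|^2/2-tJ(w))$. After a translation, (F3) applies, and each evaluation is one run of dynamic programming.

In round $n$, suppose first that we have $M$ independent pairs $(w_i,w_i')$ of exact independent samples from $p_n$. Define
$$
\hat\Sigma_0=\frac1{2M}\sum_i(w_i-w_i')(w_i-w_i')^\top,\qquad
\hat C(u)=\frac1{2M}\sum_i(w_i-w_i')\big(u(w_i)-u(w_i')\big).
$$
Set $\hat\Sigma=2\hat\Sigma_0$ and $c_h=\hat\Sigma_0^{-1}\hat C(\Delta_h)$. If $\hat\Sigma_0$ is singular, or some entry of $c$ has norm above $6N$, use $\hat\Sigma=I$ and the zero table instead. Since $\hat C$ is linear, Definition 4.1(a) holds for any values of the samples.

The statistics $\hat\Sigma_0$ and $\hat C(\Delta_h)$ are unbiased for $\Sigma$ and $\operatorname{Cov}(w,\Delta_h)$. Because $\Delta_h$ is 2-Lipschitz, their mean squared errors are at most $\mathbb E\|w-w'\|^4/M$, using the Frobenius norm for the matrix. This is $O(d^2/M)$ by (F2) and (4).

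The table has at most $S^2AH$ entries. Let $\rho=1/(40HN^4)$. By Chebyshev's inequality and a union bound, a polynomial $M$ makes all errors at most $\rho$ with probability at least $1-\frac12(HN)^{-3}$. On this event, (12) gives $\frac12\Sigma\preceq\hat\Sigma_0\preceq2\Sigma$ and
$$
\|c_h-\mathsf s_{p_n}(\Delta_h)\|\le\|\hat\Sigma_0^{-1}\|_{\mathrm{op}}\big(\rho+\rho\,\|\mathsf s_{p_n}(\Delta_h)\|\big)\le8N^2(1+4N)\rho\le\frac1{HN}.
$$
In particular, the zero table is not used, and the inequalities in Definition 4.1(b) hold.

Now generate each sample by (F3) with $\delta=(4M)^{-1}(HN)^{-3}$. This adds at most $\frac12(HN)^{-3}$ to the failure probability, so the pair is admissible. Generate the final sample with $\delta=1/N$. This adds at most $2/N$ to (8), and $9/\beta+2\le C_0$. All steps take polynomial time, as do the reductions in Appendix F. $\blacksquare$

## Appendix F. Proofs of Theorem 3.2 and the corollaries

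**Proof of Theorem 3.2.** We use the missing-mass construction of Rajaraman et al. (2020). Let $k=\min\{d,N\}$ and $H=1$. The initial state is $i\in\{1,\dots,k\}$ with probability $1/(2N)$ each, and is $0$ otherwise. The actions are $a=\pm1$. The features are $\phi_1(i,a)=ae_i$ and $\phi_1(0,a)=0$, where $e_i$ is the $i$th standard basis vector.

Draw $\xi$ uniformly from $\{\pm1\}^k$ and let $w^\star=k^{-1/2}\sum_i\xi_ie_i$. The expert plays $\xi_i$ in state $i$ and $+1$ in state $0$. It is optimal, so no state contributes negatively to the suboptimality.

State $i$ is absent from the data with probability $(1-1/(2N))^N\ge1/2$. On that event, $\xi_i$ is independent of the learner's output, and state $i$ contributes $1/(2N\sqrt k)$ in expectation. Summing over $i$ gives at least $\sqrt k/(4N)$ on average over $\xi$, and hence for some $\xi$. $\blacksquare$

**Proof of Corollary 3.3.** We may assume that the vectors $\phi=\phi_h(s,a)$ span $\mathbb R^d$. By Khachiyan (1996), one can compute in polynomial time a distribution on these vectors whose second moment matrix $\Lambda$ satisfies $\phi^\top\Lambda^{-1}\phi\le2d$ for all of them.

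The features $\Lambda^{-1/2}\phi_h/(H\sqrt{2d})$ satisfy Assumption 2.1. The bound on the rewards gives $\|\Lambda^{1/2}w^\star\|\le1$. Theorem 3.1 therefore gives expected suboptimality at most $\sqrt2\,C_0dH/N$. The bound $2H$ holds trivially.

For the lower bound, extend the previous MDP so that the state records the first pair $(i,a)$ and emits the feature $ae_i$ at all $H$ steps. With $w^\star=\sum_i\xi_ie_i$, the same argument gives $Hk/(4N)$. $\blacksquare$

**Proof of Corollary 3.4.** The upper bound is trivial for $N=1$. Otherwise, form two disjoint batches of $n=\lfloor N/2\rfloor$ demonstrations. Run iPSAL on the first batch with $\Phi=e_{s_H}\in\mathbb R^S$, and follow its policy until step $H$. In the terminal state $s$, copy the last action of the first demonstration in the second batch that ends in $s$. If there is none, act arbitrarily.

Let $f$ and $\hat f$ be the terminal state distributions of the expert and the learner. Let $\bar r(s)=\mathbb E^{\pi^\star}[r(s,a_H)\mid s_H=s]$, with $\bar r(s)=0$ if $f(s)=0$. Averaged over the second batch, the learner's reward in state $s$ is at least
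$$
r'(s):=\bar r(s)\big(1-(1-f(s))^n\big)\in[0,1].
$$
The batches are independent, $\|r'\|\le\sqrt S$, and $x(1-x)^n\le1/n$ on $[0,1]$. By Theorem 3.1, the learner's expected value is at least
$$
\langle r',\mathbb E\hat f\rangle\ge\langle r',f\rangle-\frac{C_0S}n\ge\langle\bar r,f\rangle-\frac{(C_0+1)S}n .
$$
Here $\langle\bar r,f\rangle$ is the expert's value, which proves the upper bound.

For the lower bound, use the construction of Theorem 3.2 with $k=\min\{S-1,N\}$ and absorbing states. Any additional actions duplicate $+1$. Set $r(i,a)=(1+\xi_ia)/2$ and $r(0,a)=0$. The same argument gives expected suboptimality at least $k/(8N)$. $\blacksquare$
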